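# Nonparametric Instrumental Variable Regression through Approximate Gradients: Sharp Dependence on the Preliminary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximate gradient descent (SAGD-IV) solves nonparametric instrumental variable regression using three preliminary estimators: a density ratio, a regression function and a conditional expectation operator. Its known excess risk bound is linear in their errors $\epsilon_\Phi,\epsilon_r,\epsilon_{\mathcal P}$ and of order $M^{-1/2}$ in the number of iterations. We show that, with the same inputs and one added shrinkage step, the excess risk is of order
$$(M^{-1}+\epsilon_\Phi^2)^{1+\min(\beta,1)}+\epsilon_r^2+\epsilon_{\mathcal P}^2 .$$
Here $\beta\ge0$ is the source exponent, and $\beta=0$ imposes no condition. We prove that this rate is minimax optimal for every $\beta$. When fresh observations of covariates and outcomes are available, the density ratio is the only preliminary estimator needed, and the minimax rate is $M^{-(1+\beta)/(2+\beta)}+\epsilon_\Phi^{2+2\min(\beta,1)}$. For every $\beta>0$, this is of higher order in the operator error than existing bounds for debiased ill-posed regression. We also prove $L^2$ consistency and treat binary outcomes.

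## 1 Introduction

When a covariate $X$ and an outcome $Y$ share unobserved causes, regressing one on the other does not recover a causal effect. An instrument $Z$ replaces this regression by the equation $\mathbb E[h^\star(X)\mid Z]=\mathbb E[Y\mid Z]$. Nonparametric instrumental variable (NPIV) regression solves it without a parametric model for $h^\star$. Both sides of the equation must be estimated, so the accuracy of a method depends on how it propagates these preliminary errors.

Fonseca, Peixoto and Saporito [1] proposed SAGD-IV, which runs stochastic gradient descent in $L^2(X)$ on the projected risk. Its inputs are $M$ samples of $Z$ and arbitrary estimators of the density ratio $\Phi$, the regression function $r$ and the conditional expectation operator $\mathcal P$. With the best learning rates, their main theorem bounds the excess risk by a multiple of
$$M^{-1/2}+\sqrt\zeta,\qquad \zeta=\|\hat\Phi-\Phi\|^2_{L^2(\mathbb P_X\otimes\mathbb P_Z)}+\|\hat r-r\|^2+\|\hat{\mathcal P}-\mathcal P\|_{\rm op}^2. \tag{1}$$

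In this work we determine the best guarantee these inputs allow. The three estimators turn out to play different roles. While $\hat r$ and $\hat{\mathcal P}$ define the equation being solved, $\hat\Phi$ only supplies a search direction. Its error is therefore multiplied by the distance to the solution, and regularization makes that distance small.

Sections 2 and 3 introduce the model and the gradients. Section 4 presents the algorithm, its risk bound and the minimax results, and Section 5 treats binary outcomes. Proofs are in Appendix A, and Appendix B gives a detailed comparison with the closest bounds.

### 1.1 Previous work

Much of NPIV theory concerns particular first stages, such as kernel smoothers [2], reproducing kernel methods [3] or generative flows [4]. Darolles et al. [2] estimate $\mathcal P$ and its adjoint separately, and in their $L^2$ analysis the operator errors are already damped by the regularization bias.

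For arbitrary preliminary estimators, the strongest projected risk bounds we know are those of Ghassami, Robins and Rotnitzky [5], which improve on [6]. They treat the quadratic loss over a class with a small critical radius. The operator error enters with exponent $2$ without a source condition, and with exponent at most $16/5$ with one. Under strong convexity, Neyman orthogonality gives fourth-order dependence [7, 8], but the NPIV risk is generally not strongly convex. Our lower bounds use the structure-agnostic formulation of [9], in which only the sizes of the preliminary errors are restricted.

Several of our tools come from optimization with unbiased gradients. Rates of order $1/M$ or faster are known when the gradient noise vanishes at the optimum [10, 11]. Shrinking the iterates goes back to Halpern [12], and related regularized recursions for least squares are studied in [13, 14, 15]. We claim no novelty for this device, or for the dependence on $M$ when the preliminary estimators are exact. A regularizing shift is used to stabilize iterations with an inexact adjoint in [16]. The function $\mathcal A$ below is the Tikhonov defect studied in [17], and our correction of the density ratio is a form of twicing [18].

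### 1.2 Contribution

Write $\bar\beta=\min(\beta,1)$.

1. We replace (1) by $(M^{-1}+\epsilon_\Phi^2)^{1+\bar\beta}+\epsilon_r^2+\epsilon_{\mathcal P}^2$ for a class of losses containing both examples of [1]. At $\beta=0$ this already squares (1). The density ratio error is measured in operator norm, and $\mathcal P$ need not be Hilbert–Schmidt.
2. We prove that no method with the same inputs improves any term, for any $\beta\ge0$.
3. We find the minimax rate, again for every $\beta\ge0$, when the inputs are $\hat\Phi$ and fresh samples of $(X,Z,Y)$. For $\beta>1$ we attain it by first correcting $\hat\Phi$ along features that $\hat\Phi$ itself generates.

## 2 Problem setup and notation

Outside Section 5, the model is
$$Y=h^\star(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0,\qquad \mathbb E\varepsilon^2<\infty,\qquad h^\star\in L^2(X).$$
Set $\mathcal Ph=\mathbb E[h(X)\mid Z]$ and $r=\mathbb E[Y\mid Z]$, so that $r=\mathcal Ph^\star$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of an operator. In particular $\|\mathcal P\|\le1$. The law of $(X,Z)$ has density $\Phi$ with respect to $\mathbb P_X\otimes\mathbb P_Z$. An estimator $\hat\Phi$ induces the operator
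$$\mathcal Qh(z)=\langle\hat\Phi(\cdot,z),h\rangle_{L^2(X)},$$
which appears only in the analysis.

**Assumption 2.1 (Preliminary estimators).** The estimators $\hat\Phi,\hat r,\hat{\mathcal P}$ are independent of the samples used below. We have $\|\hat\Phi(\cdot,z)\|\le\kappa$ for almost every $z$, where $\kappa\ge1$, and
$$\|\mathcal Q-\mathcal P\|\le\epsilon_\Phi,\qquad\|\hat r-r\|\le\epsilon_r,\qquad\|\hat{\mathcal P}-\mathcal P\|\le\epsilon_{\mathcal P}.$$

As in [1], expectations are conditional on these estimators. Under the hypotheses of [1], the assumption holds with $\kappa=\max(1,\|\hat\Phi\|_\infty)$ and $\epsilon_\Phi^2+\epsilon_r^2+\epsilon_{\mathcal P}^2\le\zeta$.

We say that $h^\star$ satisfies the *source condition* $(\beta,R)$ if
$$h^\star=(\mathcal P^*\mathcal P)^{\beta/2}v,\qquad\|v\|\le R. \tag{2}$$
For $\beta=0$ this says only that $\|h^\star\|\le R$.

## 3 The risk and its gradient

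For a loss $\ell$, the risk and the excess risk are
$$\mathcal R(h)=\mathbb E\,\ell(r(Z),\mathcal Ph(Z)),\qquad\mathcal E(h)=\mathcal R(h)-\mathcal R(h^\star).$$
The next two assumptions are those of [1].

**Assumption 3.1 (Search set).** The set $\mathcal H\subset L^2(X)$ is closed and convex, has diameter $D<\infty$, and contains $0$ and $h^\star$.

**Assumption 3.2 (Loss).** Each $\ell(y,\cdot)$ is convex and $C^2$, and $|\partial_2\ell(y,t)-\partial_2\ell(y',t')|\le L(|y-y'|+|t-t'|)$.

We also use the fact that the loss is matched to the model.

**Assumption 3.3 (Curvature).** We have $\partial_2\ell(r,\mathcal Ph^\star)=0$ a.s. There is $\mu>0$ such that $\partial_2^2\ell(r,\mathcal Ph)\ge\mu$ a.s. for each $h\in\mathcal H$.

The quadratic loss $\frac12(y-t)^2$ satisfies these conditions with $L=\mu=1$. Section 5 verifies them for the logistic loss, and Corollary 4.2(c) covers losses that fail Assumption 3.3.

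### 3.1 Gradient approximation

Let $g_h=\partial_2\ell(r,\mathcal Ph)$. By [1], $\nabla\mathcal R(h)=\mathbb E[\Phi(\cdot,Z)g_h(Z)]$. We allow several estimates of the scalar factor.

Let $O$ be an observation containing $Z$. A *residual with parameters* $(\delta,\eta,V)$ is a jointly measurable, square-integrable statistic $S(h;O)$ such that, for all $h\in\mathcal H$,
$$\big\|\mathbb E[S(h;O)\mid Z]-g_h\big\|\le L(\delta+\eta\|h-h^\star\|),\qquad\mathbb E\operatorname{Var}(S(h;O)\mid Z)\le V. \tag{3}$$

The *plug-in residual* of [1] has $O=Z$ and $S=\partial_2\ell(\hat r(Z),\hat{\mathcal P}h(Z))$. By Assumption 3.2 it satisfies (3) with
$$\delta=\epsilon_r+D\epsilon_{\mathcal P},\qquad\eta=\epsilon_{\mathcal P},\qquad V=0. \tag{4}$$
For the quadratic loss and $O=(X,Z,Y)$, the *observed residual* $S=h(X)-Y$ satisfies (3) with $\delta=\eta=0$ and $V=2D^2+2\mathbb E\varepsilon^2$.

## 4 Algorithm: implementation and theory

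> **Algorithm 1 (SAGD-IV with shrinkage).**
>
> **Input:** i.i.d. observations $O_1,\dots,O_M$, the estimator $\hat\Phi$, a residual $S$ and a learning rate $\alpha$.
>
> Set $h_0=0$. For $m=1,\dots,M$, set
> $$f_m=\operatorname{proj}_{\mathcal H}\big[h_{m-1}-\alpha\,\hat\Phi(\cdot,Z_m)\,S(h_{m-1};O_m)\big],\qquad h_m=\frac m{m+3}f_m .$$
> **Output:** $\hat h=\sum_{m=1}^Mw_mh_m\big/\sum_{m=1}^Mw_m$, where $w_m=(m+2)(m+3)$.

All iterates lie in $\mathcal H$. When $\mathcal H$ is an $L^\infty$ ball, the projection is pointwise clipping, so neither marginal distribution needs to be known.

### 4.1 Risk bound

The cost of regularization is measured by
$$\mathcal A(\lambda)=\sup_{h\in\mathcal H}\big\{\lambda(\|h^\star\|^2-\|h\|^2)-\|\mathcal P(h-h^\star)\|^2\big\}.$$
Lemma A.1 shows that $\mathcal A(\lambda)\le R^2\lambda^{1+\bar\beta}$ under (2).

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1–3.3 hold, let $S$ satisfy (3), and let $0<\alpha\le1/(4L\kappa^2)$. Put $\Lambda=10L^2/\mu$ and $\rho=\Lambda(\epsilon_\Phi^2+\eta^2)$. Then*
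$$\mathbb E\,\mathcal E(\hat h)\le B,\qquad\mathbb E\|\hat h-h^\star\|^2\le3\alpha MB,$$
*where*
$$B=27\mu\,\mathcal A\Big(\frac6{\mu\alpha M}\Big)+\frac32\nu,\qquad\nu=\Lambda\delta^2+\alpha\kappa^2V+D^2\Big(\rho-\frac1{\alpha M}\Big)_+ .$$

The error of $\hat\Phi$ disappears from $B$ when $\alpha M\le1/\rho$. Its only effect is then to limit how weak the regularization may be.

**Corollary 4.2.** *Use the plug-in residual in Theorem 4.1. Constants $C$ depend only on $L$ and $\mu$.*

*(a) For $\alpha=1/(4L\kappa^2)$,*
$$\mathbb E\,\mathcal E(\hat h)\le CB_0,\qquad B_0=D^2\Big(\frac{\kappa^2}M+\epsilon_\Phi^2+\epsilon_{\mathcal P}^2\Big)+\epsilon_r^2 .$$

*(b) Let $\alpha_*=\min\{1/(4L\kappa^2),\,1/(\Lambda\epsilon_\Phi^2M)\}$ and $\alpha\in[\alpha_*/2,\alpha_*]$. Under (2),*
$$\mathbb E\,\mathcal E(\hat h)\le C\Big[R^2\Big(\frac{\kappa^2}M+\epsilon_\Phi^2\Big)^{1+\bar\beta}+\epsilon_r^2+D^2\epsilon_{\mathcal P}^2\Big]. \tag{5}$$

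*(c) Suppose that $\ell$ satisfies only Assumption 3.2, and let $\gamma=\|\partial_2\ell(r,r)\|$. Compute $\hat h$ as in (a) using the quadratic loss. Its expected excess risk for $\ell$ is at most a universal constant times $LB_0+\gamma\sqrt{B_0}$.*

Part (c) uses only the hypotheses of [1], and its order is never worse than (1) as the errors vanish. It gives $M^{-1}+\zeta$ whenever $\ell(y,\cdot)$ is minimized at $y$, since then $\gamma=0$.

The learning rate in (b) does not involve $\beta$ or $R$, but it does involve $\epsilon_\Phi$. Validation removes this dependence at a small cost.

**Proposition 4.3.** *In Corollary 4.2(b), let $\mathcal H=\{h:|h|\le A\}$. Take as candidates the zero function and the outputs for $\alpha=2^{-k}/(4L\kappa^2)$, $0\le k\le\lceil\log_2M\rceil$. Select the candidate minimizing the average of $\min\{S(h;Z)^2,4L^2A^2\}$ over $M$ further samples of $Z$. It satisfies (5) with the additional term $CA^2\log(3+\log_2M)/M$.*

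**Remark 4.4 (Consistency).** Consistency in $L^2(X)$ is raised as an open question in [1]. For Algorithm 1 it requires neither a source condition nor a continuous inverse of $\mathcal P$. Let $h^\dagger$ be the element of least norm in $\{h\in\mathcal H:\mathcal Ph=\mathcal Ph^\star\}$. Use the plug-in residual with admissible learning rates such that
$$\alpha M\to\infty,\qquad\alpha M(\epsilon_\Phi^2+\epsilon_r^2+\epsilon_{\mathcal P}^2)\to0.$$
Theorem 4.1 applies with $h^\dagger$ in place of $h^\star$, and Lemma A.1(iii) gives $\mathbb E\|\hat h-h^\dagger\|^2\to0$. Under identification, $h^\dagger=h^\star$.

### 4.2 Optimality

In this subsection the loss is quadratic and $\mathcal H=\{h:|h|\le1\}$. An *instance* consists of preliminary estimators and a distribution with $h^\star\in\mathcal H$, source condition $(\beta,1)$ and $\mathbb E\varepsilon^2\le2$.

A *method* may be randomized, may inspect its preliminary estimators in full, and may return a function outside $\mathcal H$. It knows the sample spaces and all numerical parameters, but it is not given the marginal distributions. The minimax risk is the infimum over methods of the supremum over instances of $\mathbb E\,\mathcal E(\hat h)$.

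**Theorem 4.5 (The inputs of SAGD-IV).** *Let $\beta\ge0$, $2\le\kappa^2\le M$ and $\epsilon_\Phi,\epsilon_r,\epsilon_{\mathcal P}\in[0,1]$. Suppose a method receives $\hat\Phi,\hat r,\hat{\mathcal P}$ and $M$ samples of $Z$. Over instances satisfying Assumption 2.1, the minimax risk is*
$$\asymp\Big(\frac{\kappa^2}M+\epsilon_\Phi^2\Big)^{1+\bar\beta}+\epsilon_r^2+\epsilon_{\mathcal P}^2,$$
*with constants depending only on $\beta$. Algorithm 1 attains this rate.*

With full observations, we can dispense with $\hat r$ and $\hat{\mathcal P}$.

**Theorem 4.6 (Density ratio and fresh observations).** *Let $\beta\ge0$, $\kappa\ge2$ and $\epsilon_\Phi\in[0,1]$. Suppose a method receives $\hat\Phi$ and $M$ samples of $(X,Z,Y)$. Over instances with $|\hat\Phi|\le\kappa$ and $\|\mathcal Q-\mathcal P\|\le\epsilon_\Phi$, the minimax risk is*
$$\asymp M^{-\frac{1+\beta}{2+\beta}}+\epsilon_\Phi^{2+2\bar\beta},$$
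*with constants depending only on $\beta$ and $\kappa$.*

For $\beta\le1$, Algorithm 1 with the observed residual attains this rate. For $\beta>1$ we first correct $\hat\Phi$, and then run the iteration without shrinkage or projection (Appendix A.3). In both theorems, no amount of additional source regularity raises the exponent of $\epsilon_\Phi$ above four.

## 5 Binary response

In the binary model of [1], $Y\in\{0,1\}$ and $r=F(\mathcal Ph^\star)$, where $F(t)=1/(1+e^{-t/\varsigma})$. The cross-entropy loss has $\partial_2\ell(y,t)=(F(t)-y)/\varsigma$. On $\mathcal H=\{h:|h|\le A\}$, Assumptions 3.2 and 3.3 therefore hold, with $\mu=F'(A)/\varsigma$. The proofs of Theorem 4.1, Corollary 4.2(a,b), Proposition 4.3 and Remark 4.4 do not use additivity of the noise, so these results apply.

Given full observations, one can instead use
$$S(h;O)=\varsigma^{-1}\big\{F(t)-Y+F'(t)(h(X)-t)\big\},\qquad t=\hat{\mathcal P}h(Z). \tag{6}$$

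**Corollary 5.1.** *In this model, let Assumptions 2.1 and 3.1 and condition (2) hold with $\beta\le1$. With the residual (6) and a suitable learning rate, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat h)\le C\Big[M^{-\frac{1+\beta}{2+\beta}}+(\epsilon_\Phi^2+\epsilon_{\mathcal P}^2)^{1+\beta}+\|(\hat{\mathcal P}-\mathcal P)h^\star\|_{L^4(Z)}^4\Big],$$
*where $C$ depends only on $A,\varsigma,\kappa,R$.*

## 6 Conclusion

We have determined how the three preliminary errors of SAGD-IV affect the best achievable excess risk. The regression and operator estimates enter at second order. The density ratio enters at an order between two and four, according to the regularity of $h^\star$.

The guarantees hold in expectation. The lower bounds concern the quadratic loss, unknown marginals and the operator norm error of $\hat\Phi$. They do not exclude faster rates under further structure, and we do not claim that Corollary 5.1 is sharp.

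## References

1. Y. Fonseca, C. Peixoto, Y. Saporito. Nonparametric instrumental variable regression through stochastic approximate gradients. NeurIPS, 2024. arXiv:2402.05639.
2. S. Darolles, Y. Fan, J.-P. Florens, E. Renault. Nonparametric instrumental regression. *Econometrica*, 2011.
3. D. Meunier, Z. Li, T. Christensen, A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
4. L. Kang, J. Liu, J. Shi. Flow-based nonparametric instrumental variables regression: estimation, inference, and structural gradient recovery. arXiv:2612.22091.
5. A. Ghassami, J. Robins, A. Rotnitzky. Debiased ill-posed regression. arXiv:2505.20787.
6. Z. Li, H. Lan, V. Syrgkanis, M. Wang, M. Uehara. Regularized DeepIV with model selection. Preprint, 2024.
7. D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 2023.
8. F. Yu, R. Mehta, A. Luedtke, Z. Harchaoui. Stochastic gradients under nuisances. arXiv:2508.20326.
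9. S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. *Statist. Sci.*, 2026.
10. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
11. R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.
12. B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
13. P. Tarrès, Y. Yao. Online learning as stochastic approximation of regularization paths. *IEEE Trans. Inform. Theory*, 2014.
14. M. Griebel, P. Oswald. Convergence analysis of online algorithms for vector-valued kernel regression. arXiv:2309.07779.
15. N. Kahalé. Stochastic gradient descent with initial regularization. arXiv:2608.22953.
16. Y. Dong, P. C. Hansen, M. Hochstenbach, N. Riis. Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector. *SIAM J. Sci. Comput.*, 2019.
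17. B. Hofmann, S. Kindermann, P. Mathé. Penalty-based smoothness conditions in convex variational regularization. *J. Inverse Ill-Posed Probl.*, 2019.
18. W. Newey, F. Hsieh, J. Robins. Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 2004.
19. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. Proofs

### A.1 Bounds for Algorithm 1

We begin with two lemmas.

**Lemma A.1.** *The function $\mathcal A$ is nonnegative and has the following properties.*

*(i) $\mathcal A(t\lambda)\le t^2\mathcal A(\lambda)$ for $t\ge1$.*

*(ii) Under (2), $\mathcal A(\lambda)\le R^2\lambda^{1+\bar\beta}$.*

*(iii) If $h^\star=h^\dagger$, then $\mathcal A(\lambda)=o(\lambda)$ as $\lambda\to0$.*

*Proof.* With $e=h-h^\star$, the expression being maximized is
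$$\Psi_\lambda(e)=-2\lambda\langle h^\star,e\rangle-\lambda\|e\|^2-\|\mathcal Pe\|^2,$$
which vanishes at $e=0$. Since $h^\star+e/t\in\mathcal H$ and $\Psi_{t\lambda}(e)\le t^2\Psi_\lambda(e/t)$, we get (i).

Maximizing over all $e\in L^2(X)$ gives (ii):
$$\mathcal A(\lambda)\le\lambda^2\langle h^\star,(\mathcal P^*\mathcal P+\lambda)^{-1}h^\star\rangle\le R^2\lambda^2\sup_{0\le t\le1}\frac{t^\beta}{t+\lambda}\le R^2\lambda^{1+\bar\beta}.$$

If (iii) fails, there are $c>0$, $\lambda_k\to0$ and $h_k\in\mathcal H$ with $\Psi_{\lambda_k}(h_k-h^\star)\ge c\lambda_k$. Then $\|h_k\|^2\le\|h^\star\|^2-c$ and $\mathcal Ph_k\to\mathcal Ph^\star$. A weak cluster point of $(h_k)$ is a solution in $\mathcal H$ of smaller norm than $h^\star$, a contradiction. ∎

**Lemma A.2.** *Under the hypotheses of Theorem 4.1, fix $h\in\mathcal H$ and set $e=h-h^\star$ and $u=\hat\Phi(\cdot,Z)S(h;O)$. Then*
$$\mathbb E\|e-\alpha u\|^2\le\Big(1+\frac1M\Big)\|e\|^2-\alpha\mathcal E(h)-\frac{\alpha\mu}2\|\mathcal Pe\|^2+\alpha\nu .$$

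*Proof.* For $t\in[0,1]$, let $c_t=\partial_2^2\ell(r,\mathcal Ph^\star+t\mathcal Pe)$, which lies in $[\mu,L]$ a.s. Since $g_{h^\star}=0$, Taylor's formula gives
$$g_h=\mathcal Pe\int_0^1c_t\,dt,\qquad\mathcal E(h)=\mathbb E\Big[(\mathcal Pe)^2\int_0^1(1-t)c_t\,dt\Big]. \tag{7}$$
Thus $\mathcal E(h)\ge\frac\mu2\|\mathcal Pe\|^2$, and $J=\langle g_h,\mathcal Pe\rangle$ satisfies
$$J\ge\mathcal E(h)+\tfrac\mu2\|\mathcal Pe\|^2\ge\mu\|\mathcal Pe\|^2,\qquad\|g_h\|^2\le LJ. \tag{8}$$

Write $s=\mathbb E[S\mid Z]=g_h+b$. Then $\mathbb E\langle u,e\rangle=\langle\mathcal Qe,s\rangle$ and $\mathbb E\|u\|^2\le\kappa^2(\|s\|^2+V)$. Young's inequality and (8) give
$$\|\mathcal Pe\|\|b\|\le\frac J8+\frac{2\|b\|^2}\mu,\qquad\epsilon_\Phi\|e\|\|s\|\le\frac{\|s\|^2}{16L}+4L\epsilon_\Phi^2\|e\|^2,\qquad\|s\|^2\le2LJ+2\|b\|^2 .$$
Using $\alpha\kappa^2/2\le1/(8L)$, then these inequalities, and finally (3) with $\mu\le L$, we obtain
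$$\begin{aligned}\langle\mathcal Qe,s\rangle-\frac{\alpha\kappa^2}2\|s\|^2&\ge J-\|\mathcal Pe\|\|b\|-\epsilon_\Phi\|e\|\|s\|-\frac{\|s\|^2}{8L}\\&\ge\frac J2-\Big(\frac2\mu+\frac3{8L}\Big)\|b\|^2-4L\epsilon_\Phi^2\|e\|^2\\&\ge\tfrac12\big(J-\Lambda\delta^2-\rho\|e\|^2\big).\end{aligned}$$
Therefore
$$\mathbb E\|e-\alpha u\|^2\le(1+\alpha\rho)\|e\|^2-\alpha J+\alpha\Lambda\delta^2+\alpha^2\kappa^2V.$$
To conclude, use (8) and $\alpha\rho\|e\|^2\le\|e\|^2/M+\alpha D^2(\rho-1/(\alpha M))_+$. ∎

**Proof of Theorem 4.1.** Set $\theta=\alpha\mu/2$ and $\mathcal A_0=\mathcal A(3/(\theta M))$. Define $f_{M+1}$ using an auxiliary independent observation. With $e_m=h_m-h^\star$, write
$$a_m=\mathbb E\|e_m\|^2,\quad p_m=\mathbb E\|\mathcal Pe_m\|^2,\quad E_m=\mathbb E\,\mathcal E(h_m),\quad d_m=\mathbb E\|f_m-h^\star\|^2.$$
Projection is nonexpansive, so Lemma A.2 gives
$$d_{m+1}\le(1+1/M)a_m-\alpha E_m-\theta p_m+\alpha\nu,\qquad0\le m\le M. \tag{9}$$

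Since $f_m-h^\star=e_m+(3/m)h_m$,
$$\|f_m-h^\star\|^2\ge\|e_m\|^2+\frac6m\langle e_m,h_m\rangle=\Big(1+\frac3m\Big)\|e_m\|^2-\frac3m\big(\|h^\star\|^2-\|h_m\|^2\big).$$
The definition of $\mathcal A(3/(\theta m))$ and Lemma A.1(i) now yield
$$(1+3/m)a_m\le d_m+\theta p_m+\theta\mathcal A_0M^2/m^2,\qquad1\le m\le M. \tag{10}$$
Substitute (10) in (9) and use $(1+1/M)/(1+3/m)\le(m+1)/(m+3)\le1$. This gives
$$d_{m+1}+\alpha E_m\le\frac{m+1}{m+3}\,d_m+\theta\mathcal A_0\frac{M^2}{m^2}+\alpha\nu. \tag{11}$$
For the initial term, (9) and the choice $h=0$ in the definition of $\mathcal A$ give
$$d_1\le2\|h^\star\|^2-\theta\|\mathcal Ph^\star\|^2+\alpha\nu\le\theta\mathcal A(3/\theta)+\alpha\nu\le\theta\mathcal A_0M^2+\alpha\nu .$$

Let $W=\sum_{m=1}^Mw_m$ and $w_0=6$. We have $w_m\frac{m+1}{m+3}=w_{m-1}$, $w_m\le12m^2$ for $m\ge1$, and $W\ge\max(12,M^3/3)$. Multiplying (11) by $w_m$ and summing shows that, for $0\le k\le M$,
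$$w_kd_{k+1}+\alpha\sum_{m=1}^kw_mE_m\le18\theta\mathcal A_0M^3+(6+W)\alpha\nu\le\alpha WB. \tag{12}$$
Taking $k=M$ and using convexity of $\mathcal E$ proves the first claim.

For the second, (10) and $\theta p_m\le\alpha E_m$ give
$$w_ma_m\le w_{m-1}d_m+\alpha w_mE_m+12\theta\mathcal A_0M^2 .$$
By (12), the sum of the right side over $1\le m\le M$ is at most $(M+2)\alpha WB$. Convexity of the squared norm finishes the proof. ∎

**Proof of Corollary 4.2.** Insert (4) in Theorem 4.1. For (a), use $\mathcal A(\lambda)\le D^2\lambda$ and bound the positive part by $\rho$.

For (b), we have $1/(\alpha M)\ge\Lambda\epsilon_\Phi^2$, so the positive part is at most $\Lambda\epsilon_{\mathcal P}^2$. Also $1/(\alpha M)\le C(\kappa^2/M+\epsilon_\Phi^2)$, and Lemma A.1(ii) gives (5).

For (c), part (a) for the quadratic loss bounds $\mathbb E\|\mathcal P(\hat h-h^\star)\|^2$ by a universal multiple of $B_0$. Since $r=\mathcal Ph^\star$, Assumption 3.2 bounds the excess risk for $\ell$ by
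$$\gamma\|\mathcal P(\hat h-h^\star)\|+\tfrac L2\|\mathcal P(\hat h-h^\star)\|^2.$$
Take expectations and apply Jensen's inequality. ∎

**Proof of Proposition 4.3.** Condition on the candidates, of which there are $N\le3+\log_2M$. Let $\hat q_k$ be the validation criterion of candidate $k$, let $q_k$ be its mean, and put $b=4L^2A^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\{(M/b)(q_k/2-\hat q_k)\}\le1.$$
Hence $\mathbb E\max_k(q_k/2-\hat q_k)\le b\log N/M$. The selected index therefore satisfies $\mathbb Eq_{\hat k}\le2\min_kq_k+2b\log N/M$.

By (7), $|g_h|\le2LA$, and $\|g_h\|^2$ and $\mathcal E(h)$ are comparable up to constants depending on $L,\mu$. Clipping $S$ to $[-2LA,2LA]$ cannot increase its distance to $g_h$. Thus candidate $k$, equal to $h$, has $|\sqrt{q_k}-\|g_h\||\le L(\epsilon_r+D\epsilon_{\mathcal P})$.

It remains to find one candidate satisfying (5). If the grid meets $[\alpha_*/2,\alpha_*]$, Corollary 4.2(b) supplies it. Otherwise $\Lambda\epsilon_\Phi^2>4L\kappa^2\ge4L$, and the zero function works because $\mathcal E(0)\le LR^2/2$. ∎

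**Proof of Corollary 5.1.** Let $d=(\hat{\mathcal P}-\mathcal P)h=d_1+d_2$, where $d_1=(\hat{\mathcal P}-\mathcal P)h^\star$. Since $F'$ and $F''$ are bounded, Taylor's formula gives
$$|\mathbb E[S\mid Z]-g_h|\le C\min(|d|,d^2)\le C(4d_1^2+2|d_2|).$$
The last step follows by considering which of $|d_1|,|d_2|$ is larger.

Given $Z$, the random part of $S$ is bounded. So (3) holds with $\delta=C\|d_1\|_{L^4}^2$, $\eta=C\epsilon_{\mathcal P}$ and $V=C$. Apply Theorem 4.1 and Lemma A.1(ii) with
$$\alpha=\min\Big\{\frac{M^{-(1+\beta)/(2+\beta)}}{4L\kappa^2},\ \frac1{\rho M}\Big\}. \tag{13}$$
∎

### A.2 Lower bounds

We use finite sample spaces. Replacing each point by an interval with a uniform distribution gives equivalent examples with Lebesgue densities, because the risk depends only on averages over these intervals. Unless stated otherwise we take $Y=\mathcal Ph^\star(Z)$, so that $\mathbb E[\varepsilon\mid Z]=0$ and $\mathbb E\varepsilon^2\le1$.

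**Lemma A.3.** *Let $0<s\le1/4$. There is a family of distributions as in Section 4.2, with common versions of $\Phi,r,\mathcal P$, on which every method using $M$ samples of $(X,Z,Y)$ has worst-case risk at least $8^{-1-\beta}s^{2+2\bar\beta}$. In this family $\|\Phi(\cdot,z)\|^2\le5/4+4Ms^2$. There is also a common kernel $\Phi_0$, bounded by $3/2$, whose operator is within $s$ of $\mathcal P$.*

*Proof.* Let $n=2M$ and $\omega\in\{\pm1\}^n$. Let $X=(j',a',\xi)$ be uniform on $[n]\times\{\pm1\}^2$. Let $Z=(j,a,b,t)$, where $(j,a,t)$ is uniform on $[n]\times\{\pm1\}\times\{0,1\}$ and $b=\omega_ja$. Put $\vartheta=0$ if $\beta\le1$ and $\vartheta=1/2$ otherwise, and define
$$\Phi_0=1+\vartheta\xi bt,\qquad\Phi=\Phi_0+s\big(2n\mathbf 1\{(j',a')=(j,a)\}-1\big).$$
The kernel $\Phi$ is positive and integrates to one against either marginal, so it defines a joint law. If $\bar h$ denotes the average of $h$ over $\xi$, then
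$$\mathcal Ph(z)=(1-s)\mathbb Eh+s\bar h(j,a)+\vartheta bt\langle h,\xi\rangle. \tag{14}$$
These formulas do not involve $\omega$. We have $\|\Phi(\cdot,z)\|^2=1+\vartheta^2t+s^2(2n-1)$. The kernel $\Phi-\Phi_0$ induces $h\mapsto s(\bar h-\mathbb Eh)$, which has norm at most $s$.

Let $u(x)=\omega_{j'}a'$. Then $\xi,u$ are orthonormal, and direct calculation gives
$$\mathcal Pu=sb,\qquad\mathcal P\xi=\vartheta bt,\qquad\mathcal P^*b=su+\tfrac\vartheta2\xi,\qquad\mathcal P^*(bt)=\tfrac s2u+\tfrac\vartheta2\xi .$$

If $\beta\le1$, then $\mathcal P^*\mathcal Pu=s^2u$, and we take $h^\star=s^\beta u$.

If $\beta>1$, then $\mathcal P^*\mathcal P$ acts on the span of $(\xi,u)$ by the positive definite matrix
$$\begin{pmatrix}1/8&s/4\\s/4&s^2\end{pmatrix}.$$
Its larger eigenvalue $\sigma$ lies in $[1/8,1/8+s^2]$. The corresponding eigenvector is $\xi+\varrho u$, where $\varrho=s/(4(\sigma-s^2))\in[2s,4s]$. We take $h^\star=\frac128^{-\beta/2}(\xi+\varrho u)$.

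In both cases $|h^\star|\le1$ and (2) holds with $R=1$. Moreover $h^\star=p\xi+qu$, where $p,q$ do not depend on $\omega$ and $q\ge8^{-\beta/2}s^{\bar\beta}$. Thus $r(z)=p\vartheta bt+qsb$ is a common version of the regression function.

Draw $\omega$ uniformly. The law of $(X,Y)$ given $Z$ does not depend on $\omega$. Given the data, $\omega_j$ is therefore still uniform for every index $j$ absent from the sampled instruments, and at least half the indices are absent. On $\{t=0\}$, (14) shows that $\mathcal P\hat h$ depends only on $\hat h$ and $(j,a)$, whereas $r=qs\omega_ja$. At an absent index the conditional mean squared error is thus at least $q^2s^2$. The Bayes risk is at least $q^2s^2/8$. ∎

**Proof of Theorem 4.5.** The upper bound is (5). For the lower bound, it suffices to obtain each of four terms separately.

*The term in $M$.* Use Lemma A.3 with exact preliminary estimators and $s^2=\kappa^2/(16M)$. This is admissible because $5/4+\kappa^2/4\le\kappa^2$.

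*The term in $\epsilon_\Phi$.* Use Lemma A.3 with $s=\epsilon_\Phi/4$, $\hat\Phi=\Phi_0$, and exact $\hat r$ and $\hat{\mathcal P}$.

*The term in $\epsilon_r$.* Let $X,Z$ be uniform signs with $\Phi=1+xz/2$. Let $\hat\Phi,\hat{\mathcal P}$ be exact and $\hat r=0$. The constant functions $h^\star=\pm\epsilon_r$ are admissible and produce identically distributed inputs. For any $h$, the average of the two risks is at least $\epsilon_r^2/2$.

*The term in $\epsilon_{\mathcal P}$.* Let $Z$ be a uniform sign, and let $X\in\{-1,0,1\}$ have $\mathbb P(X=1)=\mathbb P(X=-1)=q/2$. Take $\Phi=1+xz$ and $q\in\{1/2,\,1/2+\epsilon_{\mathcal P}/4\}$. Then
$$\|\Phi(\cdot,z)\|^2\le2,\qquad\mathcal P_qh(z)=(1-q)h(0)+qh(z),\qquad\mathcal P_q^*\mathcal P_qx=qx.$$
With $k=2^{-1-\beta}$, the function $h^\star(x)=kx/q$ is admissible, and $r(z)=kz$ for both values of $q$. Give the method $\Phi$, $r$ and $\hat{\mathcal P}=\mathcal P_{1/2}$. This is allowed because
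$$\|\mathcal P_q-\mathcal P_{1/2}\|\le\frac{\epsilon_{\mathcal P}}4\big((1-q)^{-1/2}+q^{-1/2}\big)\le\epsilon_{\mathcal P}.$$
The inputs have the same law in both cases. With $y=(h(1)-h(-1))/2$, we have
$$\mathcal E(h)\ge\tfrac12(qy-k)^2\ge\tfrac18(y-k/q)^2.$$
The two values of $k/q$ differ by at least $k\epsilon_{\mathcal P}/2$, so the average risk is at least $k^2\epsilon_{\mathcal P}^2/128$. ∎

**Proof of the lower bound in Theorem 4.6.** Lemma A.3 with $\hat\Phi=\Phi_0$ and $s=\epsilon_\Phi/4$ gives the second term. For the first we use Assouad's argument.

Let $n$ be the least power of two with $n^{2+\beta}\ge4M$, and let $H$ be an $n\times n$ Hadamard matrix. Let $X=(i,a)$ and $Z=(j,b)$ be uniform on $[n]\times\{\pm1\}$, with $\hat\Phi=\Phi=1+abH_{ij}$. Writing $\tilde h_i=(h(i,1)-h(i,-1))/2$, we have
$$\|\mathcal Ph\|^2=(\mathbb Eh)^2+n^{-2}\sum_i\tilde h_i^2 .$$
In particular $\mathcal P^*\mathcal P=n^{-1}I$ on functions odd in $a$. So $h^\star(i,a)=n^{-\beta/2}\omega_ia$ is admissible for every $\omega\in\{\pm1\}^n$.

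Let $Y$ equal $\mathcal Ph^\star(Z)$ plus independent standard Gaussian noise. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of $2Mn^{-2-\beta}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform prior, each coordinate $\tilde h_i^\star$ is therefore estimated with mean squared error at least $n^{-\beta}/2$. The Bayes risk is at least $n^{-1-\beta}/4$, which has the required order. ∎

### A.3 Upper bound in Theorem 4.6

For $\beta\le1$, apply Theorem 4.1 and Lemma A.1(ii) to the observed residual, with learning rate (13).

Now let $\beta>1$. Constants $c,C$ depend only on $\beta,\kappa$. We may assume $M$ is large, since otherwise the zero function suffices. Put
$$n=\lfloor M/6\rfloor,\qquad\tau=\max\{\epsilon_\Phi^2,\ n^{-(1+\beta)/(4+2\beta)}\},\qquad\Delta=\mathcal Q-\mathcal P .$$
Then $\tau\le1$, $\|\Delta\|\le\sqrt\tau$ and $n\tau^2\ge n^{1/(2+\beta)}$. We construct an estimator with risk at most $C\tau^2$.

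From four disjoint blocks of $n$ observations, retain respectively $(z_i)$, $(x_i)$, the pairs $(x_i',z_i')$, and $(z_i'')$. Reserve $2n$ further observations for the iteration.

We use two concentration inequalities for the deviation of an average of $n$ i.i.d. terms from its mean.

- For Hilbert space vectors of norm at most $b$, the deviation exceeds $t$ with probability at most $2e^{-nt^2/(8b^2)}$ [19].
- For $n\times n$ matrices with $\|\Gamma_i\|\le b$ and $\|\mathbb E\Gamma_i\Gamma_i^\top\|,\|\mathbb E\Gamma_i^\top\Gamma_i\|\le v$, it exceeds $t$ in operator norm with probability at most $2ne^{-nt^2/(2v+4bt/3)}$ [20].

**Step 1: features generated by $\hat\Phi$.** Define
$$f(x)=n^{-1/2}\big(\hat\Phi(x,z_i)\big)_{i\le n},\qquad\hat\Sigma=\frac1n\sum_{i=1}^nf(x_i)f(x_i)^\top,\qquad\phi=(\hat\Sigma+\tau)^{-1/2}f .$$
In Euclidean norm, $|f|\le\kappa$ and $|\phi|\le\kappa/\sqrt\tau$. Define maps $\mathbb R^n\to L^2(X)$ by $\mathcal Sa=a^\top f$ and $Ua=a^\top\phi$. Set $\Sigma=\mathcal S^*\mathcal S$ and $K=UU^*$.

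The operator $\mathcal S\mathcal S^*$ is an average of i.i.d. rank-one operators with mean $\mathcal Q^*\mathcal Q$. Given $(z_i)$, the matrix $\hat\Sigma$ is such an average with mean $\Sigma$. All summands have Hilbert–Schmidt norm at most $\kappa^2$. Hence, with probability at least $1-4e^{-cn\tau^2}$,
$$\|\mathcal S\mathcal S^*-\mathcal Q^*\mathcal Q\|\le\tau,\qquad\|\hat\Sigma-\Sigma\|\le\tau.$$
On this event $\Sigma\preceq\hat\Sigma+\tau$, so $\|U\|\le1$ and $0\preceq K\preceq I$. Also $\|\mathcal Pg\|\le|\mathcal S^*g|+2\sqrt\tau\|g\|$ for every $g\in L^2(X)$. The expressions
$$\mathcal S^*(I-K)=(\hat\Sigma+\tau-\Sigma)(\hat\Sigma+\tau)^{-1/2}U^*,\qquad\mathcal S^*U\phi(x)=\Sigma(\hat\Sigma+\tau)^{-1}f(x)$$
have norms at most $2\sqrt\tau$ and $2\kappa$, respectively. It follows that
$$\|\mathcal P(I-K)\|\le4\sqrt\tau,\qquad\sup_x\|\mathcal PU\phi(x)\|\le4\kappa. \tag{15}$$

Exchange the roles of $X$ and $Z$, using the same two blocks. This gives features $\chi(z)$ with $|\chi|\le\kappa/\sqrt\tau$, a map $U_1a=a^\top\chi$, and $K_1=U_1U_1^*$. With the same probability,
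$$\|U_1\|\le1,\qquad\|(I-K_1)\mathcal P\|\le4\sqrt\tau. \tag{16}$$
We condition on the first two blocks and assume both events hold.

**Step 2: correction of the density ratio.** Define
$$\pi_i=\chi(z_i')-\hat\Phi(x_i',z_i'')\chi(z_i''),\qquad\Gamma=\frac1n\sum_{i=1}^n\pi_i\phi(x_i')^\top,\qquad\tilde\Phi(x,z)=\hat\Phi(x,z)+\chi(z)^\top\Gamma\phi(x).$$
The operator induced by $\tilde\Phi$ is $\tilde{\mathcal Q}=\mathcal Q+U_1\Gamma U^*$, and $\mathbb E\Gamma=-U_1^*\Delta U$. With $\Xi=\Gamma-\mathbb E\Gamma$, we obtain
$$(\tilde{\mathcal Q}-\mathcal P)^*=(I-K)\Delta^*+K\Delta^*(I-K_1)+U\Xi^\top U_1^*. \tag{17}$$

We have $|\pi_i|\le C/\sqrt\tau$, $\mathbb E\pi_i\pi_i^\top\preceq CI$ and $\mathbb E\phi\phi^\top\preceq I$. For fixed $g\in L^2(Z)$, the vector $\mathcal PU\Xi^\top U_1^*g$ is the centered average of the terms $\mathcal PU\phi(x_i')\,\pi_i^\top U_1^*g$. By (15),
$$\mathbb E\|\mathcal PU\Xi^\top U_1^*g\|^2\le C\|g\|^2/n. \tag{18}$$
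The matrix inequality applies with $b,v\le C/\tau$. It gives $\|\Xi\|\le\sqrt\tau$ with probability at least $1-2ne^{-cn\tau^2}$. In that case $\|\Gamma\|\le2\sqrt\tau$, and so
$$\|\tilde{\mathcal Q}-\mathcal P\|\le3\sqrt\tau,\qquad\sup_z\|\tilde\Phi(\cdot,z)\|\le3\kappa. \tag{19}$$
Let $\Omega_0$ be the intersection of the events in Steps 1 and 2.

**Step 3: the iteration and its variance.** Set $T=\min\{n^{1/(2+\beta)},1/\tau\}$ and $\alpha=T/n$. Then
$$T\ge1,\qquad T\tau\le1,\qquad\alpha^2n\le1,\qquad\max\{T^{-1-\beta},\alpha,1/n\}\le\tau^2 .$$
On the reserved observations, start at $h_0=0$ and compute
$$h_m=h_{m-1}-\alpha\tilde\Phi(\cdot,Z_m)\big(h_{m-1}(X_m)-Y_m\big),\qquad\bar h=\frac1n\sum_{m=n}^{2n-1}h_m .$$

Condition on the first four blocks, assume $\Omega_0$, and let $G=I-\alpha\tilde{\mathcal Q}^*\mathcal P$. For large $n$ we have $\alpha\le1/32$. By (19), $\|\tilde{\mathcal Q}\|\le4$, and
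$$\begin{aligned}\|Gg\|^2&\le\|g\|^2-(2\alpha-16\alpha^2)\|\mathcal Pg\|^2+6\alpha\sqrt\tau\|g\|\|\mathcal Pg\|\\&\le(1+18\alpha\tau)\|g\|^2-\alpha\|\mathcal Pg\|^2.\end{aligned} \tag{20}$$
The same calculation for the adjoint operators gives $\|I-\alpha\mathcal P\tilde{\mathcal Q}^*\|^2\le1+18\alpha\tau$. Note that $\mathcal PG=(I-\alpha\mathcal P\tilde{\mathcal Q}^*)\mathcal P$ and $(1+18\alpha\tau)^{2n}\le e^{36}$. These facts, together with summation of (20), give
$$\max_{m\le2n}\|\mathcal PG^mg\|\le C\|\mathcal Pg\|,\qquad\frac1n\sum_{m<2n}\|\mathcal PG^mg\|^2\le\frac CT\|g\|^2. \tag{21}$$

The errors $e_m=h_m-h^\star$ satisfy $e_m=Ge_{m-1}+\alpha\xi_m$, where the $\xi_m$ are martingale differences. By (19) and $\mathbb E\varepsilon^2\le2$, we have $\mathbb E\|\xi_m\|^2\le C(1+\mathbb E\|e_{m-1}\|^2)$. Hence
$$\mathbb E\|e_m\|^2\le(1+18\alpha\tau+C\alpha^2)\mathbb E\|e_{m-1}\|^2+C\alpha^2,$$
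so $\mathbb E\|e_m\|^2\le C$ and $\mathbb E\|\xi_m\|^2\le C$ for $m\le2n$.

Now $e_m=-G^mh^\star+\alpha\sum_{j=1}^mG^{m-j}\xi_j$. Jensen's inequality, orthogonality of martingale differences and the second bound in (21) give
$$\mathbb E\|\mathcal P(\bar h-h^\star)\|^2\le\mathfrak b^2+C\alpha^2n/T=\mathfrak b^2+C\alpha,\qquad\mathfrak b=\Big\|\frac1n\sum_{m=n}^{2n-1}\mathcal PG^mh^\star\Big\|. \tag{22}$$

**Step 4: the bias.** Let $q_j=(I-\alpha\mathcal P^*\mathcal P)^jh^\star$, which is deterministic. By (2) and the spectral theorem,
$$\|q_j\|\le C(1+\alpha j)^{-1/2},\qquad\|\mathcal Pq_j\|\le C(1+\alpha j)^{-(1+\beta)/2}.$$
Since $\beta>1$, these imply
$$\alpha\sum_{j<2n}\|q_j\|\le C\sqrt T,\qquad\alpha\sum_{j<2n}\|\mathcal Pq_j\|\le C. \tag{23}$$
Telescoping gives
$$G^mh^\star=q_m-\alpha\sum_{j<m}G^{m-1-j}(\tilde{\mathcal Q}-\mathcal P)^*\mathcal Pq_j .$$
Insert (17), apply $\mathcal P$ and average over $m$. Use the first bound in (21) for the first and third terms of (17). For the middle term, use Cauchy–Schwarz and the second bound in (21).

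By (15) and (16), both $\|\mathcal P(I-K)\Delta^*\|$ and $\|K\Delta^*(I-K_1)\mathcal P\|$ are at most $4\tau$. Thus, on $\Omega_0$,
$$\mathfrak b\le CT^{-\frac{1+\beta}2}+C\alpha\sum_{j<2n}\Big(\tau\|\mathcal Pq_j\|+\frac\tau{\sqrt T}\|q_j\|+\|\mathcal PU\Xi^\top U_1^*\mathcal Pq_j\|\Big).$$
Minkowski's inequality, (18) and (23) give
$$\mathbb E[\mathfrak b^2\mathbf 1_{\Omega_0}]\le C(T^{-1-\beta}+\tau^2+1/n)\le C\tau^2.$$
With (22), this proves $\mathbb E[\mathcal E(\bar h)\mathbf 1_{\Omega_0}]\le C\tau^2$.

**Step 5: the exceptional event.** Let $N=\alpha\sum_{m\le2n}|h_{m-1}(X_m)-Y_m|$. Output $\hat h=\bar h$ if $N\le n^2$, and $\hat h=0$ otherwise.

On $\Omega_0$, the conditional mean of $N$ is at most $CT\le Cn$. By Markov's inequality the replacement occurs with probability at most $C/n$, and it costs at most $\mathcal E(0)\le1/2$.

On every outcome, $|\tilde\Phi|\le C/\tau^2\le Cn$, and hence $|\hat h|\le Cn^3$. Finally, $\mathbb P(\Omega_0^c)\le Cn\exp(-cn^{1/(2+\beta)})$. Both additional contributions are at most $C/n\le C\tau^2$, which completes the proof. ∎

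## Appendix B. Comparison with other methods

### B.1 SAGD-IV

Corollary 4.2(a) squares the rate (1). This first gain does not need shrinkage: summing Lemma A.2 gives the same bound for the original algorithm with constant learning rate $1/(4L\kappa^2)$. Shrinkage provides the contraction in (10), which absorbs the error of $\hat\Phi$ and yields the higher powers in (5).

### B.2 Debiased ill-posed regression

Ghassami, Robins and Rotnitzky [5] use fresh observations and the source condition (2), so Theorem 4.6 is the appropriate comparison. Write $\epsilon$ for the operator error and $\delta_M^2\gtrsim1/M$ for the squared critical radius of their hypothesis class. Their Theorem 3 is quadratic in $\epsilon$ and $\epsilon_r$. Their Theorem 4 bounds the squared projected error by a multiple of
$$\max\{\delta_M^2,\ \epsilon^4,\ \epsilon^2\epsilon_r^2\}^{\min(4,\beta+1)/\min(5,\beta+2)} .$$
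The resulting exponents of $\epsilon$ are as follows, taking the case $\epsilon_r=0$ most favorable to [5].

| Bound | $0<\beta\le1$ | $1\le\beta\le3$ | $\beta\ge3$ |
|---|---|---|---|
| [1] | $1$ | $1$ | $1$ |
| [5] | $\frac{4(1+\beta)}{2+\beta}$ | $\frac{4(1+\beta)}{2+\beta}$ | $16/5$ |
| Theorem 4.6 (optimal) | $2+2\beta$ | $4$ | $4$ |

Our sampling term is no larger than theirs even when $\delta_M^2\asymp1/M$, and it is smaller for $\beta>3$.

The hypotheses are not nested. The bounds of [5] hold with high probability and accept a general operator estimate, but they require a class with a small critical radius. Theorem 4.6 requires the operator estimate to be given as a bounded density ratio. It needs no estimate of $r$, and it applies on the whole $L^\infty$ ball, whose critical radius does not vanish when $X$ is continuous.
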